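# Learning (1−ε)-Optimal Seeds from Cascade Sizes Alone in Linear Threshold, Time-Bounded Independent Cascade, and Finite-Scenario Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online influence maximization algorithms that compete with the true optimum typically know the diffusion model and observe which nodes activate and when. When only the size of each cascade is observed, the standard guarantee is a $1-1/e$ fraction of the optimum. For general submodular objectives, doing better takes exponentially many observations. We show that this information barrier is absent in several standard diffusion models.

Our learner knows neither the graph nor the model, sees only cascade sizes, and never exceeds its budget of $k$ seeds. On a network with $n$ nodes, it learns the spread of *every* feasible seed set within a factor $1\pm\varepsilon$. The number of rounds is $\mathrm{poly}(n,M,1/\varepsilon)$ for any distribution over $M$ live-edge graphs, provided $k\ge C\log(2/\varepsilon)$ for an absolute constant $C$. It is quasi-polynomial for every linear threshold network, and for every independent cascade network with a polylogarithmic deadline. These are bounds on observations, and running in comparable time requires an exact offline oracle. Finally, we prove that a quasi-polynomial learning guarantee for all live-edge models would imply a long-sought lower bound in Arthur–Merlin communication complexity.

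## 1. Introduction

A campaign in a social network begins with a few seed users, who pass a product or message on to their contacts. Influence maximization asks for the $k$ seeds that reach the most users in expectation. Kempe et al. (2003) showed that this objective is monotone and submodular under the independent cascade (IC) and linear threshold (LT) models, so greedy selection achieves a $1-1/e$ approximation.

When the diffusion parameters are unknown, they must be learned from repeated campaigns. What can be achieved then depends on the feedback. With *edge-level* feedback, a learner can match the ratio $\alpha$ of any offline oracle, including $\alpha=1$ (Wang & Chen, 2017). A more recent line of work seeks the same guarantee from *node-level* feedback, which reveals the active nodes and their activation times (Li et al., 2020; Zhang et al., 2022; Agarwal et al., 2026). Agarwal, Deolankar and Ghuge (2026) close by asking about still weaker feedback and about models beyond IC.

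They also compare their algorithm with the sum-max bandit algorithm of Pasteris et al. (2024). That algorithm needs only the *size* of each cascade and works for every live-edge model, but its ratio is $1-1/e$ however much computation is available. For general monotone submodular functions, this ratio cannot be improved without exponentially many queries (Nemhauser & Wolsey, 1978). One might therefore expect detailed feedback to be the price of competing with the optimum. This motivates our main question:

> *Can a learner that sees only cascade sizes, knows nothing about the network, and respects its seed budget come arbitrarily close to the optimal spread after few rounds?*

We answer affirmatively for three broad classes of models, using a single algorithm. The algorithm is correct for every live-edge model, and only its stopping time depends on the model.

### 1.1. Problem Setup

**Live-Edge Models.** Let $V$ be a set of $n\ge2$ nodes. A *live-edge model* is a distribution over directed graphs on $V$, together with an optional deadline $\tau\ge1$. A seed set $S$ activates every node reachable from $S$ in the sampled graph, using at most $\tau$ edges if there is a deadline. The *spread* $f(S)$ is the expected number of active nodes.

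In the IC model, edges are live independently. In the LT model, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w_{uv}$ (Kempe et al., 2003). An *$M$-scenario model* is any distribution supported on at most $M$ graphs, so its edges may be arbitrarily correlated.

Let $R$ be the *reverse reachable set* of a uniformly random node $v$, that is, the set of nodes that would activate $v$ in the sampled graph. Let $\mu$ be the law of $R$. For any distribution $\nu$ on subsets of $V$, define

$$\chi_S(R)=\mathbb I[R\cap S=\emptyset],\qquad F_\nu(S)=1-\mathbb E_\nu[\chi_S].$$

Then $f=nF_\mu$. Since seeds count as active, $F_\mu(S)\ge1/n$ for nonempty $S$.

**The Online Setting.** The learner knows only $V$ and the budget $k\le n$. In round $t$ it selects $S_t$ with $|S_t|\le k$ and observes a number in $[0,1]$ whose conditional mean is $f(S_t)/n$. This number may be the cascade size divided by $n$, or just the final status of one anonymous random node.

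We call $\widehat f$ *$\varepsilon$-accurate* if $|\widehat f(S)-f(S)|\le\varepsilon f(S)$ for all $|S|\le k$. With $\mathtt{OPT}=\max_{|S|\le k}f(S)$, the $\alpha$-regret over $T$ rounds is $\alpha T\cdot\mathtt{OPT}-\mathbb E\sum_t f(S_t)$.

**Definition 1.1** (Approximate Dimension). For $\eta\in(0,1)$, let $d_\mu(\eta)$ be the least dimension of a subspace of $L_2(\mu)$ that lies within distance $\eta$ of $\chi_S$ for every $S\subseteq V$.

### 1.2. Main Results and Techniques

Throughout, $\varepsilon,\delta\in(0,1/2]$, and $C$ is a sufficiently large absolute constant.

**Theorem 1.2** (Informal). *Suppose $k\ge C\log(2/\varepsilon)$. There is a learner that, for every live-edge model, with probability at least $1-\delta$ outputs an $\varepsilon$-accurate function after $\mathrm{poly}(n,d,1/\varepsilon)\log(1/\delta)$ rounds. Here $d=d_\mu((\varepsilon/n)^C)$, and the learner need not know $d$.*

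Bounding the dimension gives the following guarantees.

**Theorem 1.3.** *With probability at least $1-\delta$, an $\varepsilon$-accurate function, and hence a $(1-2\varepsilon)$-optimal seed set, can be learned in $T_0\log(1/\delta)$ rounds, where:*

1. *$T_0=\mathrm{poly}(n,M,1/\varepsilon)$ for every $M$-scenario model, provided $k\ge C\log(2/\varepsilon)$;*
2. *$T_0=n^{O(\log n\cdot\log(n/\varepsilon))}$ for every LT network and every $k$;*
3. *$T_0=n^{O(\tau\log(n/\varepsilon))}$ for every IC network with deadline $\tau$ and every $k$.*

*Part 3 also holds without a deadline if all finite distances in the live-edge graph are at most $\tau$ with probability at least $1-(\varepsilon/n)^C$. For an unknown mixture of $M$ models from part 2 or part 3, $T_0$ grows by a factor $M^{O(1)}$.*

Taking $\delta=1/T$ and then playing a maximizer of $\widehat f$ gives $(1-2\varepsilon)$-regret $O(nT_0\log T)$.

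To our knowledge, the best previous bound for general LT or IC networks under this feedback and budget was $n^{\widetilde O(\sqrt k)}$ for constant $\varepsilon$. It follows from approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). For coverage functions on a small universe, Chakrabarty & Huang (2015) use polynomially many queries, but these are noiseless and unrestricted in size. The method of Wigderson & Yehudayoff (2012) tolerates noise at quasi-polynomial cost. Part 1 is polynomial, tolerates noise, and respects the budget.

We do not obtain a quasi-polynomial bound for all live-edge models. The next result, proved in Appendix C, explains why that would be difficult.

**Theorem 1.4.** *Suppose that for every live-edge model and every budget, a $(1/4)$-accurate function can be learned with probability $0.9$ in $2^{\mathrm{polylog}(n)}$ rounds, even using node-level feedback. Then inner product modulo 2 on $K$ bits has Arthur–Merlin communication complexity $K^{\Omega(1)}$.*

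Proving such a bound for any explicit function is a long-standing problem (Babai et al., 1986; Göös et al., 2018).

*Remark* 1.5 (On Computation). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm beats $1-1/e$ by a constant, even on a known graph (Feige, 1998). Our results bound observations. Given an exact offline oracle for arbitrary graphs, our learner also runs in time polynomial in its number of rounds (Section 2.2). The polynomials have large degree, and we make no claim of practicality.

**Our Techniques.** The difficulty is to rule out one exceptional seed set among exponentially many that were never played. We start from the identity $\chi_A\chi_B=\chi_{A\cup B}$. It says that playing a *union* of two sets measures an inner product in $L_2(\mu)$.

The learner maintains a basis of seed sets and plays their pairwise unions, with up to three extra nodes. Suppose every proper prefix of an unplayed set $S$ is nearly spanned by the basis. We show that the observed values then determine the spread of $S$, up to a small error, in *every* consistent model. The certificate is a pair of pointwise inequalities adapted from the proofs that bounded independence fools DNFs (Bazzi, 2009; Razborov, 2009). The span of the learned basis takes the place of low-degree polynomials.

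It follows that any disagreement between consistent models exposes a new direction in $L_2(\mu)$. An elliptical potential argument (Abbasi-Yadkori et al., 2011) limits how often this can happen.

Taking unions doubles the number of seeds, so this process handles only sets of size about $k/2$. We reach size $k$ by analytic continuation, as in lossy population recovery (Moitra & Saks, 2013).

## 2. Our Algorithm

This section presents the learner, which we call UNION-CLOSURE. Let $\theta\in(0,1)$ be the absolute constant of Lemma B.1, and set

$$\rho=(\varepsilon/6)^{1/\theta},\qquad \beta=\frac{\rho}{n},\qquad \lambda=\frac{\beta}{4k^3},\qquad r=\Big\lfloor\frac{k-3}{2}\Big\rfloor .$$

**Theorem 2.1.** *Suppose $k\ge18\ln(1/\rho)$, and let $d=d_\mu(\sqrt\lambda/2)$. UNION-CLOSURE plays only sets of size at most $k$. With probability at least $1-\delta$, it returns an $\varepsilon$-accurate function after*

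$$\widetilde O\big(d^5k^{10}n^5\rho^{-2}\log(1/\delta)\big)$$

*rounds, where $\widetilde O$ hides polylogarithmic factors in $n$, $d$ and $1/\varepsilon$.*

This implies Theorem 1.2, because $\sqrt\lambda/2\ge(\varepsilon/n)^C$. The hypothesis also gives $k>32$, and hence $r\ge k/3$.

### 2.1. Algorithm Overview

The algorithm proceeds in phases. Each phase estimates the spreads of a family of sets generated by the current basis, and forms the set of all distributions consistent with those estimates. If two such distributions disagree on a set of size at most $r$, the basis grows. Prefixes are taken with respect to a fixed order on $V$.

---

**Algorithm 1** UNION-CLOSURE

1. Initialize $\mathcal B\leftarrow\{\emptyset\}$.
2. **For** phases $j=1,2,\dots$:
   1. Set $b=|\mathcal B|$, $\sigma=\lambda/(36b)$, and
   $$\mathcal Q=\{B\cup B'\cup I:\ B,B'\in\mathcal B,\ I\subseteq V,\ |I|\le3\}.$$
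   2. Play each $Q\in\mathcal Q$ for $\lceil\ln(4j^2|\mathcal Q|/\delta)/(2\sigma^2)\rceil$ fresh rounds. Let $\widehat F(Q)$ be the average feedback.
   3. Let $\mathcal C$ be the set of distributions $\nu$ on $2^V$ with $|F_\nu(Q)-\widehat F(Q)|\le\sigma$ for all $Q\in\mathcal Q$. If $\mathcal C$ is empty, halt.
   4. **If** there are $\nu,\nu'\in\mathcal C$ and $|S|\le r$ with $|F_\nu(S)-F_{\nu'}(S)|>\beta$, add all prefixes of one such $S$ to $\mathcal B$.
   5. **Otherwise**, return $\widehat f=nF_\nu$ for any $\nu\in\mathcal C$.

---

Every basis set has size at most $r$, so every played set has size at most $2r+3\le k$.

### 2.2. Implementation with an Offline Oracle

The confidence set $\mathcal C$ is a polytope, and $F_\nu(S)$ is linear in $\nu$. We may therefore take $\nu$ and $\nu'$ to be vertices. For rational parameters and feedback, a vertex has at most $|\mathcal Q|+1$ atoms, with weights of polynomial bit length.

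Finding a member of $\mathcal C$, finding a disagreement, and maximizing $\widehat f$ thus reduce to NP search problems. An exact offline influence maximization oracle solves Set Cover, so it solves these problems with polynomial overhead.

## 3. Analysis

We first state four lemmas and deduce Theorem 2.1 from them. Norms are taken in $L_2(\mu)$.

**Lemma 3.1** (Sampling Lemma). *With probability at least $1-\delta$, we have $\mu\in\mathcal C$ in every phase.*

*Proof.* Condition on the history before phase $j$. By the Azuma–Hoeffding inequality, each estimate errs by more than $\sigma$ with probability at most $\delta/(2j^2|\mathcal Q|)$. Sum over $Q$ and $j$. ∎

Call this the *good event* $\mathcal G$. We say that a set $A$ is *spanned* by $\mathcal B$ if some $c\in\mathbb R^{\mathcal B}$ satisfies

$$\Big\|\chi_A-\sum_{B\in\mathcal B}c_B\chi_B\Big\|^2+\lambda\|c\|_2^2\le\lambda. \tag{1}$$

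This property involves only the true model. The next lemma shows that it nevertheless constrains all consistent models, whatever their dimension.

**Lemma 3.2** (Certificate Lemma). *Suppose $\mu\in\mathcal C$, $|S|\le k$, and every proper prefix of $S$ is spanned by $\mathcal B$. Then $|F_\nu(S)-F_\mu(S)|\le\beta/2$ for all $\nu\in\mathcal C$.*

**Lemma 3.3** (Potential Lemma). *Let $A_1,\dots,A_J$ be sets such that no $A_j$ is spanned by $\{A_1,\dots,A_{j-1}\}$. Then $J\le9d\ln(1/\lambda)$.*

**Lemma 3.4** (Extrapolation Lemma). *Suppose $k\ge18\ln(1/\rho)$, and $|F_\nu(A)-F_\mu(A)|\le\beta$ for all $|A|\le r$. Then $nF_\nu$ is $\varepsilon$-accurate.*

*Proof of Theorem 2.1.* Assume that $\mathcal G$ holds.

**Step 1: Bound the number of phases.** Suppose phase $j$ finds a disagreement at $S$. By Lemma 3.2, some prefix $A_j$ of $S$ is not spanned by the current basis. That basis contains $A_1,\dots,A_{j-1}$, so $A_j$ is not spanned by these sets either. By Lemma 3.3, at most $J=9d\ln(1/\lambda)$ phases find a disagreement.

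**Step 2: Accuracy.** In the last phase there is no disagreement, and $\mu\in\mathcal C$. The returned $\nu$ therefore satisfies the hypothesis of Lemma 3.4.

**Step 3: Count rounds.** We always have $b\le1+kJ$ and $|\mathcal Q|\le b^2(n+1)^3$. In each phase, every set in $\mathcal Q$ is played $\widetilde O(b^2\lambda^{-2}\log(1/\delta))$ times. Summing over at most $J+1$ phases and substituting $\lambda^{-2}=16k^6n^2\rho^{-2}$ gives the bound. ∎

### 3.1. Proof of the Certificate Lemma

The claim is trivial for $S=\emptyset$. Otherwise write $S=\{s_1,\dots,s_t\}$ in order, and let

$$P_i=\{s_1,\dots,s_{i-1}\},\qquad x_i=1-\chi_{\{s_i\}},\qquad N=\sum_{i=1}^t x_i=|R\cap S|.$$

Splitting according to the first element of $S$ that lies in $R$ gives

$$\chi_S=1-\sum_{i=1}^t x_i\chi_{P_i}.$$

By (1), there are functions $\psi_i=\sum_Bc_{i,B}\chi_B$ with $\|\chi_{P_i}-\psi_i\|\le\sqrt\lambda$ and $\sum_B|c_{i,B}|\le\sqrt b$. Define

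$$g=1-\sum_{i=1}^t x_i\psi_i .$$

The triangle inequality gives $\|g-\chi_S\|\le t\sqrt\lambda$.

**Pointwise bounds.** If $N=0$, then $g=\chi_S=1$. If $N\ge1$, then $\chi_S=0$. Hence, for every $R\subseteq V$,

$$g^2(1-N)\ \le\ \chi_S\ \le\ g^2. \tag{2}$$

The same case distinction gives $g^2N\le t(g-\chi_S)^2$, so

$$\mathbb E_\mu[g^2N]\le k^3\lambda. \tag{3}$$

**Both bounds have been measured.** The function $g$ is a linear combination of functions $\chi_{B\cup I}$ with $B\in\mathcal B$ and $|I|\le1$. Its coefficients have absolute sum at most $1+2t\sqrt b\le3t\sqrt b$. The function $1-N=(1-t)\chi_\emptyset+\sum_i\chi_{\{s_i\}}$ has absolute coefficient sum at most $2t$.

Since $\chi_A\chi_B=\chi_{A\cup B}$, each $h\in\{g^2,\ g^2(1-N)\}$ is a combination of $\{\chi_Q:Q\in\mathcal Q\}$ with absolute coefficient sum at most $18k^3b$. As $\mu,\nu\in\mathcal C$, their expectations of each such $\chi_Q$ differ by at most $2\sigma$. Thus

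$$|\mathbb E_\nu h-\mathbb E_\mu h|\le36k^3b\sigma=k^3\lambda. \tag{4}$$

By (2) and (3), both choices of $h$ have $\mu$-expectation within $k^3\lambda$ of $\mathbb E_\mu\chi_S$. By (4), both have $\nu$-expectation within $2k^3\lambda=\beta/2$ of $\mathbb E_\mu\chi_S$. By (2), $\mathbb E_\nu\chi_S$ lies between these two $\nu$-expectations. ∎

### 3.2. Proof of the Potential Lemma

Let $G_j$ be the Gram matrix of $\chi_{A_1},\dots,\chi_{A_j}$. The Schur complement formula gives

$$\frac{\det(\lambda I+G_j)}{\det(\lambda I+G_{j-1})}
=\lambda+\min_c\Big\{\Big\|\chi_{A_j}-\sum_{i<j}c_i\chi_{A_i}\Big\|^2+\lambda\|c\|_2^2\Big\}>2\lambda .$$

Therefore $\det(I+G_J/\lambda)\ge2^J$.

Now split each $\chi_{A_j}$ into its projection onto the $d$-dimensional subspace of Definition 1.1 and an orthogonal residual. This writes $G_J=G'+G''$ with both matrices positive semidefinite, where

$$\operatorname{rank}G'\le d,\qquad \operatorname{tr}G'\le J,\qquad \operatorname{tr}G''\le J\lambda/4.$$

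For positive semidefinite $X,Y$ we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Together with the AM–GM inequality, this yields

$$2^J\le\Big(1+\frac{J}{d\lambda}\Big)^d e^{J/4}.$$

Put $y=J/d$. Taking logarithms and using $\ln(1+y)\le1+y/5$,

$$(\ln2-\tfrac14)\,y\le\ln(1/\lambda)+\ln(1+y)\le\ln(1/\lambda)+1+y/5.$$

Since $\ln(1/\lambda)\ge1$, we get $0.24\,y\le2\ln(1/\lambda)$, which proves the claim. ∎

### 3.3. Proof of the Extrapolation Lemma

Fix a nonempty $S$ with $|S|\le k$, and let $W=F_\mu(S)+F_\nu(S)\ge1/n$. Consider the polynomial

$$P(z)=\mathbb E_\mu\big[1-z^{|R\cap S|}\big]-\mathbb E_\nu\big[1-z^{|R\cap S|}\big].$$

Then $P(0)=F_\mu(S)-F_\nu(S)$. The integrand vanishes when $R\cap S=\emptyset$, so $|P(z)|\le2W$ on the closed complex unit disc.

For $z\in[5/6,1]$, let $A$ contain each element of $S$ independently with probability $1-z$. Then $P(z)=\mathbb E_A[F_\mu(A)-F_\nu(A)]$. By Hoeffding's inequality,

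$$\Pr(|A|>r)\le\Pr\big(\mathrm{Bin}(k,1/6)>k/3\big)\le e^{-k/18}\le\rho .$$

Monotonicity gives $|F_\mu(A)-F_\nu(A)|\le W$ for every $A\subseteq S$. Thus $|P(z)|\le\beta+\rho W\le2\rho W$ on $[5/6,1]$. Lemma B.1 now gives

$$|P(0)|\le2W\rho^\theta=\varepsilon W/3.$$

Since $W\le2F_\mu(S)+|P(0)|$, we conclude that $|P(0)|\le\frac{2\varepsilon}{3-\varepsilon}F_\mu(S)\le\varepsilon F_\mu(S)$. ∎

*Remark* 3.5 (General Coverage Functions). The only property of influence that we used is $F_\mu(S)\ge1/n$. For an arbitrary distribution $\mu$ on $2^V$, replacing $W$ by $\max\{W,1/n\}$ gives additive error at most $\varepsilon$. So when $k\ge C\log(2/\varepsilon)$, any normalized coverage function with $M$ universe elements can be learned to additive error $\varepsilon$ on all feasible sets from $\mathrm{poly}(n,M,1/\varepsilon)$ noisy feasible queries.

## 4. The Dimension of Diffusion Models

In this section we bound $d_\mu$ and prove Theorem 1.3. An approximating subspace may be built on any probability space that generates $R$. Indeed, conditional expectation given $R$ is a linear contraction that fixes every $\chi_S$.

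Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates, each with at most $q$ possible values. A *width-$w$ event* is a union of events that each fix the values of at most $w$ coordinates.

**Lemma 4.1.** *Suppose $R$ is a function of $\xi$. Suppose also that every $1-\chi_S$ is within $L_2$ distance $\eta/2$ of a sum of at most $s$ indicators of width-$w$ events or their complements. Then*

$$d_\mu(\eta)\le(mq+1)^{O(w\log(2s/\eta))}.$$

*Proof.* We reduce to the uniform cube by a standard symmetrization (cf. Blais et al., 2010). Let $H$ be the indicator of a width-$w$ event, with orthogonal (Efron–Stein) decomposition $H=\sum_{U\subseteq[m]}H_U$. Draw independent copies $\xi^+,\xi^-$ of $\xi$. For $a\in\{+,-\}^m$, let

$$\Phi(a)=H(\xi_1^{a_1},\dots,\xi_m^{a_m}).$$

For fixed $\xi^+,\xi^-$, the function $\Phi$ is a DNF of width at most $w$.

Let $a,a'$ be $z$-correlated uniform strings. The two inputs to $H$ then use the same copy of each coordinate with probability $(1+z)/2$, and independent copies otherwise. Computing $\mathbb E[\Phi(a)\Phi(a')]$ in two ways gives

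$$\mathbb E\sum_{A}z^{|A|}\widehat\Phi(A)^2=\sum_U\Big(\frac{1+z}{2}\Big)^{|U|}\|H_U\|^2 .$$

Comparing coefficients of $z$, for every integer $\ell\ge0$,

$$\mathbb E\sum_{|A|>\ell}\widehat\Phi(A)^2=\sum_U\Pr\big(\mathrm{Bin}(|U|,\tfrac12)>\ell\big)\|H_U\|^2\ge\frac12\sum_{|U|>2\ell}\|H_U\|^2 .$$

By Lemma B.2, the left side is at most $\eta^2/(8s^2)$ for some $\ell=O(w\log(2s/\eta))$. So $H$ and $1-H$ are within $\eta/(2s)$ of the span of the functions that depend on at most $2\ell$ coordinates. This span has dimension at most $(mq+1)^{2\ell}$. Summing the errors completes the proof. ∎

*Proof of Theorem 1.3.* If $k<18\ln(1/\rho)$, estimate every feasible spread directly. This takes $n^{O(\log(2/\varepsilon))}\log(1/\delta)$ rounds, which suffices for parts 2 and 3. Otherwise apply Theorem 2.1, with $\eta=\sqrt\lambda/2$ and the following dimension bounds.

**Finite scenarios.** The set $R$ takes at most $nM$ values, so $d_\mu(\eta)\le nM$.

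**Independent cascade.** Let $\xi$ consist of the target node and the edge states. With deadline $\tau$, the event $R\cap S\ne\emptyset$ is witnessed by the target and a live path with at most $\tau$ edges. It has width $\tau+1$, so Lemma 4.1 gives $d_\mu(\eta)\le n^{O(\tau\log(2/\eta))}$.

Without a deadline, the same event has indicator within $\eta/2$ of $1-\chi_S$, provided that finite distances above $\tau$ occur with probability at most $\eta^2/4$. The stated condition ensures this.

**Linear threshold.** Here paths can be long, so we generate $R$ from different random variables. Let $X_0$ be uniform on $V$. Let $(X_t)$ be the Markov chain that moves from $v$ to $u$ with probability $w_{uv}$, and otherwise moves to an absorbing state $\bot$.

Following live edges backwards uses a fresh choice at each new node. Hence $R$ is distributed as the set of nodes visited before the chain first repeats a node or reaches $\bot$.

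Let $h=\lceil\log_2n\rceil$. We sample $X_0,\dots,X_{2^h}$ by the classical midpoint construction, using the following independent variables:

- one variable with the law of $(X_0,X_{2^h})$;
- for each dyadic interval $[i,j]$ of length at least 2 and each pair of states $(y,y')$, a variable $\xi_{i,j,y,y'}$ with the law of $X_{(i+j)/2}$ given $X_i=y$ and $X_j=y'$ (arbitrary if this event has probability zero).

Recursively set $X_{(i+j)/2}=\xi_{i,j,X_i,X_j}$. By the Markov property, the resulting path has the correct law. There are $O(n^3)$ variables, each with $O(n^2)$ values. Each $X_t$ is found by binary search after reading at most $h+1$ of them. Any event determined by two positions of the path therefore has width $2h+2$.

Let $E_t$ be the event that $X_0,\dots,X_t$ are distinct nodes of $V$, that $X_0,\dots,X_{t-1}\notin S$, and that $X_t\in S$. Then

$$1-\chi_S=\sum_{t=0}^{n-1}\mathbb I[E_t],$$

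where the sum is restricted to $t\le\tau$ if there is a deadline. The complement of $E_t$ is a union of events that each depend on at most two positions, so it has width $2h+2$. Lemma 4.1 with $s=n$ gives $d_\mu(\eta)\le n^{O(\log n\cdot\log(n/\eta))}$.

**Mixtures.** Suppose $\mu$ is a mixture of $\mu_1,\dots,\mu_M$. On the joint space of the component index and $R$, take the direct sum of the $M$ approximating subspaces. This gives $d_\mu(\eta)\le\sum_id_{\mu_i}(\eta)$. ∎

## 5. Conclusion

In finite-scenario, LT, and time-bounded IC models, cascade sizes carry enough information to find nearly optimal seeds within the sample bounds of Theorem 1.3. The learner needs no node identities, timestamps, or knowledge of the network.

Two questions remain open. The first is whether IC networks with arbitrarily long cascades have quasi-polynomial approximate dimension. The second is whether one can beat $1-1/e$ by a constant with quasi-polynomially many cascade sizes in every live-edge model. Theorem 1.4 concerns learning all spreads, so it does not directly obstruct this weaker goal.

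## A. Further Related Work

**Learning to Influence.** Vaswani et al. (2017) give a model-independent learner that observes pairwise reachability and optimizes a surrogate objective, at an additional loss in the approximation ratio. Sadeh et al. (2020) obtain near-optimal seeds for time-bounded diffusion from complete live-edge simulations.

**Coverage Functions.** Balkanski et al. (2017) show that passively drawn samples do not suffice for a constant approximation to maximum coverage. Our learner chooses its samples. Filmus et al. (2024) separate coverage from general submodular maximization when $k$ is a constant fraction of $n$.

**Related Techniques.** Closing a basis under products resembles the flat extension theorem for exact moment matrices (Curto & Fialkow, 1996). Counting disagreements follows the eluder argument of Russo & Van Roy (2013). Appendix C adapts the statistical-query lower bound for parities (Kearns, 1998). Bogdanov et al. (2022) give related connections between indistinguishability and the complexity of inner product.

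## B. Preliminaries

We use two published results.

**Lemma B.1** (Two-Constants Theorem; Ransford, 1995, Section 4.3). *There is an absolute constant $\theta\in(0,1)$ with the following property. If a polynomial $P$ satisfies $|P|\le A$ on the closed unit disc and $|P|\le a\le A$ on $[5/6,1]$, then $|P(0)|\le a^\theta A^{1-\theta}$.*

One may take $\theta$ to be the harmonic measure at $0$ of the slit $[5/6,1]$ in the slit disc, or any smaller positive number. We take $1/\theta$ to be an integer.

**Lemma B.2** (Fourier Concentration of DNFs; O'Donnell, 2014, Section 4.4). *If $\Phi:\{+,-\}^m\to\{0,1\}$ is a DNF of width $w$ and $\zeta\in(0,1/2]$, then $\sum_{|A|>\ell}\widehat\Phi(A)^2\le\zeta$ for all $\ell\ge C_0w\log(1/\zeta)$, where $C_0$ is an absolute constant.*

## C. Proof of Theorem 1.4

An Arthur–Merlin protocol of cost $c$ is a distribution over unions of at most $2^c$ rectangles that computes the function with probability at least $2/3$ on each input. Suppose inner product on $K\ge2$ bits has such a protocol. Take the majority of constantly many copies and fix the randomness. This gives a union

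$$U=\bigcup_{i=1}^mA_i\times B_i,\qquad m=2^{O(c+1)},$$

whose indicator agrees with $\langle x,y\rangle\bmod2$ on all but a $10^{-4}$ fraction of pairs. We show that a learner as in the theorem needs $T\ge2^{K/2-1}$ rounds on $n=101m$ nodes. If $T\le2^{\mathrm{polylog}(n)}$, this forces $c=K^{\Omega(1)}$.

**The instances.** The network has nodes $1,\dots,m$, a hub, and $L-1$ followers, where $L=100m$. The budget is $k=m$. Edges from the hub to its followers are always live. Each round draws $y\in\{0,1\}^K$, and the edge from $i$ to the hub is live exactly when $y\in B_i$.

In model $0$, the string $y$ is uniform. In model $x\ne0$, it is uniform subject to $\langle x,y\rangle=1$.

**The learner must distinguish the models.** Call $x\ne0$ *good* if $U$ errs on at most $1\%$ of row $x$. By Markov's inequality, at least $0.99\cdot2^K-1\ge0.74\cdot2^K$ strings are good. For good $x$, the set $S_x=\{i:x\in A_i\}$ satisfies

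$$f_0(S_x)\le m+0.51L=0.52L,\qquad f_x(S_x)\ge0.98L .$$

Since $\frac54\cdot0.52<\frac34\cdot0.98$, no output is $(1/4)$-accurate for both models. The learner's transcripts under models $0$ and $x$ must therefore have total variation distance $\mathrm{TV}_x\ge0.8$.

**Each round reveals little.** For a played set $Q$, the node-level feedback is determined by $Q$ and the bit

$$b_Q(y)=\mathbb I\big[y\in B_i\text{ for some }i\in Q\cap[m]\big].$$

The means of this bit in models $0$ and $x$ differ by $|\widehat b_Q(x)|$, the magnitude of its Fourier coefficient at $x$. Couple the two runs until their bits first differ. This gives $\mathrm{TV}_x\le\sum_{t\le T}\mathbb E_0|\widehat b_{Q_t}(x)|$, where $Q_t$ is the set played in round $t$ under model $0$.

By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_x|\widehat b_Q(x)|\le2^{K/2}$ for every $Q$. Hence

$$0.8\cdot0.74\cdot2^K\le\sum_{x\ne0}\mathrm{TV}_x\le T\,2^{K/2},$$

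and so $T\ge2^{K/2-1}$. ∎
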